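# Provable Sparse Gaussian Process Regression with Learned Pseudo-Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the statistical accuracy of FITC, the sparse Gaussian process (GP) method that fits $m$ pseudo-inputs to $n$ observations by maximizing a marginal likelihood. Its pseudo-inputs are unregularized parameters and have long been suspected of overfitting, but existing convergence theory does not cover them. We prove that they cannot overfit when the noise level is known. For every bounded kernel, every design, and every $m$ above a constant multiple of the effective dimension $D$, the excess predictive risk obeys the standard bound for exact GP regression up to a constant. Learning the noise level adds a term of order $\sqrt{D/n}$, which is tight in the worst case. For Matérn kernels, FITC attains the minimax rate even with learned noise. Its error bars behave differently: for the squared exponential kernel, the latent posterior variance can be $n^{-1/2+o(1)}$ however large $m$ is, against $n^{-1+o(1)}$ for the exact posterior. Freezing $\mathcal O(D)$ pseudo-inputs removes both defects.

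## 1 INTRODUCTION

Gaussian processes are a standard tool when predictions must come with error bars, as in environmental mapping, robot control and the emulation of simulators. Exact inference on $n$ observations takes $\mathcal O(n^3)$ time. Sparse methods reduce this to $\mathcal O(nm^2)$ by summarizing the data at $m$ *pseudo-inputs*.

One of the best-known sparse methods is the fully independent training conditional (FITC) approximation of Snelson and Ghahramani (2006). It splits the GP into a part determined by the pseudo-inputs and an independent remainder, and treats the remainder as extra observation noise. The pseudo-inputs are then moved to maximize the likelihood of the resulting model.

Each pseudo-input is therefore a free parameter with no prior. Titsias (2009) pointed to the danger of overfitting and proposed a variational alternative. Bauer et al. (2016) observed that FITC can underestimate the noise, can ignore additional pseudo-inputs, and does not recover the exact posterior. The variational method has since acquired a convergence theory. To our knowledge, no rate has been proved for FITC with learned pseudo-inputs. This leaves a basic question open: *does fitting the pseudo-inputs destroy the guarantees of GP regression, and does the damage grow with $m$?*

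We answer it with upper bounds that do not depend on $m$, and with lower bounds that identify two ways in which FITC fails.

**Table 1:** Squared-error rates for a $\nu$-smooth function of $d$ variables and the Matérn-$\nu$ kernel.

| Method | Inducing variables fitted to the responses | Rate |
|---|---|---|
| Exact GP (van der Vaart and van Zanten, 2011) | Not applicable | $n^{-2\nu/(2\nu+d)}$ |
| Variational (Nieman et al., 2022) | No | $n^{-2\nu/(2\nu+d)}$ |
| FITC (Snelson and Ghahramani, 2006) | Yes | None given |
| FITC (this paper), any $m\ge Cn^{d/(2\nu+d)}$ | Yes | $n^{-2\nu/(2\nu+d)}$ |

**Contributions.**

- With known noise, FITC satisfies an oracle inequality for every bounded kernel and design, even with unlimited pseudo-inputs (Theorem 1).
- With learned noise, the worst-case additional risk is of order exactly $\sqrt{D/n}$, and the noise estimate can be inconsistent (Theorem 2).
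- For Matérn kernels, FITC is minimax optimal without logarithmic factors when pseudo-inputs, amplitude, lengthscale and noise are all learned (Proposition 1).
- Learning the pseudo-inputs can inflate the latent variance to the square root of its correct value (Theorem 3). A simple constraint prevents this (Corollary 1).

**Technical novelties.**

- The vectors of residual variances that FITC can produce may span about $D^2$ dimensions. We show that they correlate with noise no more than a space of dimension $\mathcal O(D)$ does (Lemma 1).
- The proof corrects the noise vector through a log-determinant barrier. The correction satisfies a coordinatewise differential inequality, which gives a bound with no logarithms and no condition on the design.
- For learned noise, we construct pseudo-inputs that write an arbitrary orthogonal matrix into the residual variances.

**Notations.** We write $A\preceq B$ if $B-A$ is positive semidefinite, and use the same symbol for kernels. The vector $\mathbf 1$ has all entries equal to one, and $\|\cdot\|$ is the Euclidean norm. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. The constants $c,C$ may change from line to line.

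## 2 RELATED WORK

**Without theoretical guarantees.** FITC was introduced by Snelson and Ghahramani (2006) and is closely related to the online method of Csató and Opper (2002). Quiñonero-Candela and Rasmussen (2005) named it, and Bui et al. (2017) connected it to the variational method through power expectation propagation. In spatial statistics it is called the modified predictive process (Finley et al., 2009). The closest work to ours is that of Bauer et al. (2016), who examine the FITC objective and its optima, largely through experiments. Theorems 2(b) and 3 give asymptotic proofs of two phenomena that they report.

**With theoretical guarantees.** Burt et al. (2020) bound the divergence between the variational and exact posteriors. Nieman et al. (2022, 2023) and Travis and Ray (2023) establish contraction and coverage results for the variational posterior; see also the recent preprint arXiv:2612.24419. The variational objective penalizes the total residual variance and is a lower bound on the exact marginal likelihood. The FITC objective is not such a bound, so these analyses do not transfer.

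Alaoui and Mahoney (2015), Rudi et al. (2015) and Musco and Musco (2017) analyze Nyström regression with landmarks chosen independently of the responses. In FITC, both the landmarks and the regression weights depend on the responses. Stein (2014) studies the limits of low-rank approximations to spatial likelihoods.

Our proofs use offset complexities (Liang et al., 2015), vector contraction (Maurer, 2016), and spectral sparsification (Batson et al., 2012; Cohen et al., 2016). Slawski et al. (2015) showed that positive semidefiniteness can replace regularization under conditions on the design. Lemma 1 expresses a related effect without such conditions. Its variational problem is a randomly shifted, regularized form of the one that defines $\ell_4$ Lewis weights (Lewis, 1978).

## 3 PRELIMINARIES

### 3.1 Gaussian Process Regression

At fixed inputs $x_1,\dots,x_n\in\mathcal X$ we observe
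$$y_i=f(x_i)+\varepsilon_i,$$
where $f$ is an unknown deterministic function and the $\varepsilon_i$ are independent $\mathcal N(0,1)$ variables. Unit variance is a choice of scale. Write $\mathbf f=(f(x_i))_{i\le n}$.

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H_k$. Let $K$ be its Gram matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The *effective dimension* is
$$D=\sum_j\min\{1,\lambda_j\}.$$
The exact posterior variance, averaged over the inputs, is $\operatorname{tr}(K(I+K)^{-1})/n\asymp D/n$. Our benchmark is
$$\Psi(k)=\log\det(I+K)+\min_{h\in\mathcal H_k}\Big\{\sum_i(h(x_i)-f(x_i))^2+\|h\|_{\mathcal H_k}^2\Big\}.\tag{1}$$
The minimum equals $\mathbf f^\top(I+K)^{-1}\mathbf f$. Up to a factor of two, (1) is the standard bound on the cumulative excess log loss of exact GP regression (Seeger et al., 2008). Note that $D\le\Psi(k)/\log2$.

### 3.2 Problem Setup

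The learner may select its kernel from a family $\{k_\vartheta\}$.

**Assumption 1 (Dominated kernels).** There is a kernel $k$ with $k_\vartheta\preceq k$ for all $\vartheta$ and $\sup_xk(x,x)\le\kappa$.

This covers any single bounded kernel. It also covers Matérn-$\nu$ kernels whose amplitude and lengthscale range over compact subsets of $(0,\infty)$, because their spectral densities are comparable. From now on, $K$ and $D$ refer to the dominating kernel, and $\Psi=\inf_\vartheta\Psi(k_\vartheta)$.

The model also has a noise variance $s\in[s_-,s_+]$, where $0<s_-\le1\le s_+$. The noise is *known* if $s_-=s_+=1$, and *learned* otherwise. Unless stated otherwise, constants depend only on $\kappa,s_-,s_+$.

A fitted model reports a mean $\mu(x)$ and a latent variance $u(x)$. We measure it by
$$\mathcal R=\frac1n\sum_i\mathrm{KL}\Big(\mathcal N(f(x_i),1)\,\Big\|\,\mathcal N\big(\mu(x_i),s+u(x_i)\big)\Big),\qquad \mathcal U=\frac1n\sum_iu(x_i).$$
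Thus $\mathcal R$ is the excess log loss on fresh responses, and $\mathcal U$ is the average latent variance. For the models below, $\mathcal R$ also bounds the mean squared error of $\mu$ up to a constant.

## 4 THE FITC ALGORITHM

A parameter is a triple $\theta=(Z,\vartheta,s)$, where $Z\subseteq\mathcal X$ is a finite set of at most $m$ pseudo-inputs. We allow $m=\infty$. Let $\Theta$ be the set of all parameters.

**Decomposition of the prior.** Let $P_Z$ be the orthogonal projection in $\mathcal H_{k_\vartheta}$ onto the span of $\{k_\vartheta(\cdot,z):z\in Z\}$. The prior is the sum of two independent GPs, with kernels
$$q(x,x')=\langle k_\vartheta(\cdot,x),P_Zk_\vartheta(\cdot,x')\rangle\qquad\text{and}\qquad k_\vartheta-q.$$
Their Gram matrices $Q$ and $R$ are positive semidefinite, and $Q+R\preceq K$.

**Residual as noise.** Put $r(x)=k_\vartheta(x,x)-q(x,x)$, and write $r$ also for the vector with entries $r_i=r(x_i)=R_{ii}$. FITC replaces the second process by independent noise of variance $r_i$. With $v_i=s+r_i$ and $V=\operatorname{diag}(v)$, twice the negative log likelihood is, up to an additive constant,
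$$L(\theta)=\log\det(Q+V)+y^\top(Q+V)^{-1}y.$$

**Prediction rule.** With $\mathbf q(x)=(q(x,x_i))_{i\le n}$,
$$\mu(x)=\mathbf q(x)^\top(Q+V)^{-1}y,\qquad u(x)=k_\vartheta(x,x)-\mathbf q(x)^\top(Q+V)^{-1}\mathbf q(x).\tag{2}$$

> **Algorithm 1: FITC with learned pseudo-inputs**
> 1. Choose, measurably, any $\hat\theta\in\Theta$ with $L(\hat\theta)\le\inf_\Theta L+1$.
> 2. Return (2) at $\hat\theta$, together with the noise variance $\hat s$.

The slack in step 1 is there because the infimum need not be attained.

## 5 THEORETICAL ANALYSIS

### 5.1 Risk Analysis

Below, $C_0$ is an absolute constant.

**Theorem 1 (Known noise).** *Under Assumption 1, suppose that the noise is known and $m\ge C_0(1+D)$. For every design and every $f$,*
$$\mathbb E\,\mathcal R(\hat\theta)\le C\,\frac{1+D+\Psi}{n},\qquad \mathbb E\,\mathcal U(\hat\theta)\le C\sqrt{\frac{1+D+\Psi}{n}}.$$

Appendix A contains the proof. For a single kernel, the risk bound is $C(1+\Psi)/n$, the benchmark for exact inference.

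*Remark.* Global optimization is not needed. Lemma 4 provides a starting point $\theta_0$, depending only on the inputs and on a chosen $\vartheta$. Any procedure that starts there and does not increase $L$ satisfies Theorem 1 with $\Psi(k_\vartheta)$ in place of $\Psi$.

**Theorem 2 (Learned noise).**

*(a) Under Assumption 1, if $m\ge C_0(1+D)$, then*
$$\mathbb E\,\mathcal R(\hat\theta)\le C\Big(\frac\Psi n+\sqrt{\frac{1+D}{n}}\Big).$$

*(b) Take the linear kernel on the unit sphere of $\mathbb R^{2p}$, with $s\in[1/2,2]$ and $f=0$. For all large $p$ there is a design with $n\asymp p^3$, $D=2p-1$ and $\Psi\le2p\log(1+n)$ such that, for every $m\ge p$, with probability at least $1/2$,*
$$\mathcal R(\hat\theta)\ge c\sqrt{D/n}\qquad\text{and}\qquad\hat s\le1-c.$$

In this example, learning one more scalar raises the risk from $\mathcal O(n^{-2/3}\log n)$ to order $n^{-1/3}$. With known noise, FITC can only add variance, so fitting the noise forces it to overstate the average variance. With learned noise, it can cancel the average and keep the fluctuations.

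### 5.2 Rates for Common Kernels

Here the inputs lie in $[0,1]^d$, while pseudo-inputs may range over $[0,1]^d$ or $\mathbb R^d$. Constants may also depend on $d$ and the kernel family.

**Proposition 1 (Rates).** *Let $n\ge3$, and let the design be arbitrary.*

*(a) **Matérn kernel.** Let amplitude, lengthscale and noise range over compact subsets of $(0,\infty)$, with smoothness $\nu>0$ fixed. If $f$ is in the unit ball of the Hölder space $C^\nu$ and $m\ge Cn^{d/(2\nu+d)}$, then*
$$\mathbb E\,\mathcal R(\hat\theta)\le Cn^{-2\nu/(2\nu+d)}.$$
*If the design has fill distance $\mathcal O(n^{-1/d})$, then $\mathbb E\|\mu-f\|^2_{L^2([0,1]^d)}$ has the same rate.*

*(b) **Squared exponential kernel.** Let $k(x,x')=\kappa\exp(-\|x-x'\|^2/(2b^2))$ be fixed and the noise known. If $\|f\|_{\mathcal H_k}\le1$ and $m\ge C(\log n)^d$, then $\mathbb E\,\mathcal R(\hat\theta)\le C(\log n)^{d+1}/n$.*

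The rate in (a) is minimax optimal (Stone, 1982). The next result shows that the square root in the variance bound of Theorem 1 is necessary.

**Theorem 3 (Inflated error bars).** *Take the kernel of Proposition 1(b), known noise, and any $m\ge(\log n)^d$. Suppose that every cube of side $(\log n)^{-3}$ in $[0,1]^d$ contains at least $n/(\log n)^{4d}$ inputs. Let $f$ be a fixed finite linear combination of functions $k(\cdot,z)$ with $z\in[0,1]^d$. Then, for every $\delta>0$,*
$$\mathbb P\big(n^{-1/2-\delta}\le\mathcal U(\hat\theta)\le n^{-1/2+\delta}\big)\to1.$$

The design condition holds for grids, and with high probability for independent inputs whose density is bounded below. The exact posterior has average variance $n^{-1+o(1)}$. For $m\ge n$, FITC could reproduce that posterior by placing pseudo-inputs at all the inputs. Its objective prefers a model whose latent standard deviations are wider, in root mean square, by a factor $n^{1/4+o(1)}$.

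### 5.3 Theory-Driven Guidelines for Practice

With known noise, the number of pseudo-inputs need not be limited for statistical reasons. Both failures above instead come from leaving too much variance unexplained. This can be prevented by freezing a small set of pseudo-inputs and learning the others.

**Corollary 1 (Frozen core).** *For a single bounded kernel, there is a set $Z_0$ of at most $C_0(1+D)$ inputs, chosen without the responses, with the following property. If Algorithm 1 is restricted to $Z\supseteq Z_0$, then for every $m\ge|Z_0|$, with known or learned noise,*
$$\mathbb E\,\mathcal R(\hat\theta)+\mathbb E(\hat s-1)^2\le C\,\frac{1+\Psi}{n},\qquad\mathcal U(\hat\theta)\le C\,\frac Dn.$$

## 6 CONCLUSION

With known noise, FITC keeps the predictive guarantee of exact GP regression however many pseudo-inputs it learns. Overfitting can occur when the noise is learned as well, and its worst-case order is $\sqrt{D/n}$. The latent error bars can be polynomially too wide even when predictions are nearly optimal.

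Our constants depend on the signal-to-noise ratio $\kappa$ and on the floor $s_-$, so the results do not cover a noise parameter that may approach zero. We also do not determine the exact rate of the latent variance for Matérn kernels without a frozen core.

## A Proof for Theorem 1

Call a random vector $g\in\mathbb R^n$ *admissible* if its coordinates are independent and symmetric, with $\mathbb Eg_i^4\le1$.

### A.1 Auxiliary Lemmas

**Lemma 1.** *For admissible $g$, there are random variables $\alpha,\zeta\ge0$ with $\mathbb E\alpha^2\le440D$ and $\mathbb E\zeta\le11D$ such that*
$$\langle g,r\rangle\le\alpha\|r\|+\zeta$$
*simultaneously for the diagonals $r$ of all matrices $0\preceq R\preceq K$.*

*Proof.* Since $-g$ is admissible, it suffices to bound $-\langle g,r\rangle$. Let $\phi_i$ be the $i$th column of $K^{1/2}$, so that $\sum_i\phi_i\phi_i^\top=K$. Set $M(b)=I+\sum_ib_i\phi_i\phi_i^\top$ and $\beta=10$. Let $b=b(g)$ minimize
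$$\tfrac12\|b-g\|^2-\beta\log\det M(b)$$
over the open convex set $\{b:M(b)\succ0\}$. The objective is strictly convex and diverges at the boundary and at infinity, so the minimizer exists and is unique. Write $M=M(b)$ and $a=b-g$. Stationarity gives
$$a_i=\beta\,\phi_i^\top M^{-1}\phi_i.\tag{3}$$

*Step 1: a differential inequality.* The matrix $H_{ij}=(\phi_i^\top M^{-1}\phi_j)^2$ is positive semidefinite by the Schur product theorem. The implicit function theorem applied to (3) gives $\partial b/\partial g=(I+\beta H)^{-1}$, so $\partial a/\partial g=-\beta H(I+\beta H)^{-1}$. In particular, $a$ is Lipschitz in $g$ and hence square integrable. Since $H_{ii}=a_i^2/\beta^2$,
$$0\le-\frac{\partial a_i}{\partial g_i}\le\min\{1,a_i^2/\beta\}.\tag{4}$$

*Step 2: the correction is weakly correlated with $g$.* If $\phi_i=0$, then $a_i=0$. Otherwise, fix the other coordinates of $g$ and regard $a_i$ as a positive function $A(x)$ of $g_i=x$. Put $A_0=A(0)$. By (4), $1/A$ is $(1/\beta)$-Lipschitz.

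- If $|x|\le\beta/(2A_0)$, then $A(x)\le2A_0$, and so $|A(x)-A_0|\le2A_0^2|x|/\beta$.
- Otherwise, $|A(x)-A_0|\le|x|\le4A_0^2|x|^3/\beta^2$.

Taking expectations over the centered variable $g_i$,
$$-\mathbb E[g_iA(g_i)]\le(2/\beta+4/\beta^2)A_0^2\le A_0^2/4.$$
Because $A$ is nonincreasing and $\mathbb P(g_i\le0)\ge1/2$, we also have $\mathbb EA(g_i)^2\ge A_0^2/2$. Summing over $i$ gives
$$\mathbb E\langle b,a\rangle=\mathbb E\|a\|^2+\mathbb E\langle g,a\rangle\ge\tfrac12\mathbb E\|a\|^2.\tag{5}$$

*Step 3: a spectral bound.* Let $\omega_j>0$ be the eigenvalues of $M$, and define
$$\zeta=\sum_j(1-\omega_j)_+,\qquad \chi=\sum_j\min\{1,(\omega_j-1)_+\}.$$
By (3) and the inequality $1-1/\omega\le\min\{1,\omega-1\}$,
$$\langle b,a\rangle=\beta\operatorname{tr}(I-M^{-1})\le\beta(\chi-\zeta).\tag{6}$$

Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue above one, let $p$ be its rank, and put $h_i=(I-\Pi)\phi_i$. Then $p+\sum_i\|h_i\|^2=D$. Also $\|h_i\|\le1$, since $\sum_ih_ih_i^\top\preceq I$.

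We have $M-I\preceq\sum_i|b_i|\phi_i\phi_i^\top$. Bound the $p$ largest terms of $\chi$ by one each, and the rest by Cauchy interlacing:
$$\chi\le p+\sum_i|b_i|\,\|h_i\|^2\le p+\sum_i|g_i|\,\|h_i\|^2+\|a\|\sqrt D.$$
With $X=\mathbb E\|a\|^2$, inequalities (5) and (6) now give
$$X/20+\mathbb E\zeta\le D+\sqrt{DX}\le11D+X/40.$$
This proves the moment bounds for $\alpha=\|a\|$.

*Step 4: conclusion.* Every $0\preceq R\preceq K$ equals $K^{1/2}BK^{1/2}$ for some $0\preceq B\preceq I$. Hence $\langle b,r\rangle=\operatorname{tr}(B(M-I))\ge-\zeta$, and
$$-\langle g,r\rangle=\langle a,r\rangle-\langle b,r\rangle\le\alpha\|r\|+\zeta.\qquad\square$$

The next lemma is the contraction argument of Maurer (2016), with an offset.

**Lemma 2.** *Let $e,v\in\mathbb R^n$ and $W\in\mathbb R$ be functions on an index set $\mathcal T$. Let $\varphi$ be a Lipschitz function of two variables, and let the $\xi_i$ be i.i.d. and centered, with finite fourth moment. There are admissible $g,g'$ and a constant $\Lambda$, depending only on the Lipschitz constant and the law of $\xi_1$, such that*
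$$\mathbb E\sup_{\mathcal T}\Big\{\sum_i\xi_i\varphi(e_i,v_i)-W\Big\}\le\mathbb E\sup_{\mathcal T}\big\{\Lambda\langle g,e\rangle+\Lambda\langle g',v-\mathbf 1\rangle-W\big\}.$$

*Proof.* By Jensen's inequality we may replace $\xi_i$ by $\xi_i-\xi_i'$, where $\xi'$ is an independent copy. This has the law of $\sigma_i|\xi_i-\xi_i'|$ for independent signs $\sigma_i$. Condition on the absolute values.

Consider one term $\sigma\psi(e_i,v_i)$, where $\psi$ is $\ell$-Lipschitz in the maximum norm, and let $F$ collect all other terms. Use tildes for values at a second index. For independent signs $\sigma',\sigma''$ we have $\mathbb E|\sigma'x+\sigma''z|=\max\{|x|,|z|\}$. Therefore
$$\begin{aligned}\mathbb E_\sigma\sup\{\sigma\psi+F\}&=\tfrac12\sup\{\psi-\tilde\psi+F+\tilde F\}\\&\le\tfrac12\mathbb E\sup\big\{\ell\,|\sigma'(e_i-\tilde e_i)+\sigma''(v_i-\tilde v_i)|+F+\tilde F\big\}\\&=\mathbb E\sup\{\ell\sigma'e_i+\ell\sigma''(v_i-1)+F\}.\end{aligned}$$
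In the last step, the absolute value is removed by exchanging the two indices. Apply this for each $i$ and normalize the fourth moments. $\square$

For $\theta\in\Theta$, define
$$\Delta=L(\theta)-\|\varepsilon\|^2,\qquad J=\log\det(I+V^{-1}Q)\ge0,$$
$$e_i=\mu(x_i)-f(x_i),\qquad\rho=\|\mu\|^2_{\mathcal H_{k_\vartheta}},\qquad W=\|e\|^2+\rho+\|v-\mathbf 1\|^2.$$

**Lemma 3.** *There are constants $c,C,\eta>0$ with the following property. For a deterministic set $\Theta'\subseteq\Theta$, let*
$$\mathfrak c(\Theta')=\sup_{g\text{ admissible}}\mathbb E\sup_{\theta\in\Theta'}\big(\langle g,v-\mathbf 1\rangle-\eta\|v-\mathbf 1\|^2\big)_+.$$
*There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C(1+D+\mathfrak c(\Theta'))$ such that*
$$\Delta(\theta)\ge J(\theta)+cW(\theta)-\Xi\qquad\text{for all }\theta\in\Theta'.$$

*Proof.* Let $a=(Q+V)^{-1}y$. The vector of fitted values is $\boldsymbol\mu=Qa$, and $\rho=a^\top Qa$. Since $y-\boldsymbol\mu=Va$,
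$$y^\top(Q+V)^{-1}y=\rho+\sum_i(\varepsilon_i-e_i)^2/v_i.$$
With $t_i=1-1/v_i$, this gives
$$\Delta=J+\rho+\sum_i\Big(\frac{e_i^2}{v_i}+\log v_i-t_i\Big)-\sum_i(\varepsilon_i^2-1)t_i-2\sum_i\varepsilon_ie_i(1-t_i).\tag{7}$$
All $v_i$ lie in $[s_-,s_++\kappa]$. On this interval, $\log v-1+1/v\asymp(v-1)^2$. Hence $\rho$ plus the first sum is at least $c_0W$, for a constant $c_0>0$.

*Truncation.* Let $\bar e_i$ be $e_i$ clipped to $[-B,B]$. By Young's inequality,
$$|\varepsilon_it_i(e_i-\bar e_i)|\le B^{-1/2}|\varepsilon_it_i|\,|e_i|^{3/2}\le B^{-1/2}(\varepsilon_i^4t_i^4+e_i^2).$$
Since $t_i^4\le C(v_i-1)^2$, a large constant $B$ ensures $2B^{-1/2}\sum_i(3t_i^4+e_i^2)\le c_0W/2$. Consequently
$$\Delta\ge J+c_0W/2-X_1-X_2-X_3,$$
where
$$X_1=\sum_i(\varepsilon_i^2-1)t_i,\qquad X_2=2\sum_i\varepsilon_i(e_i-\bar e_it_i),\qquad X_3=\frac2{\sqrt B}\sum_i(\varepsilon_i^4-3)t_i^4.$$
Each $X_j$ has the form required by Lemma 2.

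*A deterministic index set.* For every $z$, we have $\langle z,\boldsymbol\mu\rangle^2\le\rho\,z^\top Qz\le\rho\,z^\top Kz$. So $\boldsymbol\mu\in\operatorname{range}K$, and $\|\boldsymbol\mu\|_K^2:=\boldsymbol\mu^\top K^+\boldsymbol\mu\le\rho$. Define
$$\mathcal M=\{(\mathbf h-\mathbf f,\rho):\mathbf h\in\operatorname{range}K,\ \rho\ge\|\mathbf h\|_K^2\}\cup\{(0,0)\}.$$
Let $\mathcal T$ be the product of $\mathcal M$ and $\{v(\theta):\theta\in\Theta'\}\cup\{\mathbf 1\}$. Set
$$\Xi=\sum_{j=1}^3\sup_{(e,\rho,v)\in\mathcal T}\{X_j-c_0W/12\}.$$
Then $\Xi\ge0$, and the claimed inequality holds with $c=c_0/4$. By Lemma 2, for a small constant $\eta$,
$$\mathbb E\,\Xi\le C\,\mathfrak c(\Theta')+C\sup_g\mathbb E\sup_{\mathcal M}\big\{\langle g,e\rangle-\eta(\|e\|^2+\rho)\big\}.$$

*The mean term.* The vector $\mathbf h_0=K(I+K)^{-1}\mathbf f$ minimizes $\|\mathbf h-\mathbf f\|^2+\|\mathbf h\|_K^2$ on the range of $K$. For $e=\mathbf h-\mathbf f$ and $z=\mathbf h-\mathbf h_0$, it follows that
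$$\|e\|^2+\rho\ge\|\mathbf h_0-\mathbf f\|^2+\|z\|^2+\|z\|_K^2.$$
Let $w$ be a unit vector parallel to $\mathbf h_0-\mathbf f$. Completing squares, the supremum over $\mathcal M$ is at most
$$\frac{g^\top K(I+K)^{-1}g+\langle g,w\rangle^2}{4\eta}.$$
Its expectation is at most $(D+1)/(4\eta)$. $\square$

**Lemma 4.** *For every $\vartheta$ there is a set $Z_0$ of at most $C_0(1+D)$ inputs such that $\theta_0=(Z_0,\vartheta,1)$ satisfies*
$$R\preceq I,\qquad\operatorname{tr}R\le D,\qquad\mathbb E\Delta(\theta_0)\le D+2\Psi(k_\vartheta).$$

*Proof.* We use the following theorem of Cohen et al. (2016). If $\sum_ia_ia_i^\top\preceq I$ has trace at most $\tau$, where $\tau\ge1$, then there are weights $w_i\ge0$, of which $\mathcal O(\tau)$ are nonzero, with $\|\sum_i(w_i-1)a_ia_i^\top\|_{\rm op}\le1/2$.

Let $K_\vartheta$ be the Gram matrix of $k_\vartheta$, and let $\phi_i$ be the columns of $K_\vartheta^{1/2}$. Apply the theorem to $a_i=(I+K_\vartheta)^{-1/2}\phi_i$ with $\tau=1+D$. This gives
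$$K_\vartheta\preceq I+2\sum_iw_i\phi_i\phi_i^\top.$$
Let $Z_0=\{x_i:w_i>0\}$, and let $P$ project onto the span of the corresponding $\phi_i$. Then $(I-P)K_\vartheta(I-P)\preceq I$. The matrix $R=K_\vartheta^{1/2}(I-P)K_\vartheta^{1/2}$ has the same eigenvalues, so $R\preceq I$. Together with $R\preceq K$, this yields $\operatorname{tr}R\le D$.

Finally,
$$\mathbb E\Delta(\theta_0)=\log\det(Q+V)+\operatorname{tr}(Q+V)^{-1}-n+\mathbf f^\top(Q+V)^{-1}\mathbf f.$$
Since $V\succeq I$, the trace is at most $n$ and the first term is at most $\operatorname{tr}R+\log\det(I+K_\vartheta)$. Since $I+K_\vartheta\preceq2(Q+V)$, the last term is at most $2\mathbf f^\top(I+K_\vartheta)^{-1}\mathbf f$. $\square$

### A.2 Main Proof

**The risk.** Write $u(x_i)=r_i+w_i$, where $w$ is the diagonal of $Q-Q(Q+V)^{-1}Q$. Then $0\le w_i\le\kappa$. With $\bar v=s_++\kappa$,
$$\sum_iw_i\le\operatorname{tr}\big(\bar vQ(Q+\bar vI)^{-1}\big)\le\bar vD,$$
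so $\|w\|^2\le CD$. The $i$th divergence in $\mathcal R$ is comparable to $e_i^2+(v_i+w_i-1)^2$. Hence
$$c\big(\|e\|^2+\|v-\mathbf 1\|^2\big)-CD\le n\mathcal R\le C(W+D),\qquad\operatorname{tr}R\le n\,\mathcal U\le\operatorname{tr}R+CD.\tag{8}$$

**The oracle inequality.** Suppose that $\hat\theta$ minimizes $L$ to within one over a set $\Theta'$ containing the parameters of Lemma 4. Then $\Delta(\hat\theta)\le\Delta(\theta_0)+1$. Apply Lemmas 3 and 4, take the infimum over $\vartheta$, and use (8):
$$\mathbb EW(\hat\theta)+n\,\mathbb E\,\mathcal R(\hat\theta)\le C\big(1+D+\Psi+\mathfrak c(\Theta')\big).\tag{9}$$
This holds for both known and learned noise.

**Conclusion.** With known noise, $v-\mathbf 1=r$. Lemma 1 gives $\langle g,r\rangle-\eta\|r\|^2\le\alpha^2/(4\eta)+\zeta$, so $\mathfrak c(\Theta)\le CD$. The risk bound follows from (9). The variance bound follows from (8), (9), $D\le n$ and $\operatorname{tr}R\le\sqrt n\,\|r\|\le\sqrt{nW}$. $\square$

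## B Additional Proofs

### B.1 Proof of Theorem 2

**Part (a).** By Lemma 1,
$$\langle g,v-\mathbf 1\rangle\le C|\langle g,\mathbf 1\rangle|+\alpha\|r\|+\zeta.\tag{10}$$
Since $\|r\|\le\kappa\sqrt n$ and $D\le n$, we get $\mathfrak c(\Theta)\le C\sqrt{n(1+D)}$. Now apply (9).

**Part (b).**

*Step 1: the design.* Let $\mathbf e_1,\dots,\mathbf e_{2p}$ be the standard basis. For $a,b\in\{1,\dots,p\}$, repeat the input $x_{ab}=(\mathbf e_a+\mathbf e_{p+b})/\sqrt2$ exactly $\ell$ times. We choose $\ell\asymp p$ below, so $n=\ell p^2\asymp p^3$. The matrix $\sum_ix_ix_i^\top$ has eigenvalues $\ell p$ and $0$ once each, and $\ell p/2$ otherwise. This gives the stated $D$ and $\Psi$.

Let $G_{ab}$ and $E_{ab}$ be the sums of $\varepsilon_i^2-1$ and of $\varepsilon_i$ over the repetitions of $x_{ab}$. The entries of $G$ are independent and centered, with variance $2\ell$ and fourth moment $\mathcal O(\ell^2)$. Hence $\mathbb E\operatorname{tr}[(GG^\top)^2]=\mathcal O(p^3\ell^2)$. By the Markov, Chebyshev and chi-square tail inequalities, there is an absolute constant $C_1$ such that, for large $p$, with probability at least $0.9$,
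$$\ell p^2\le\|G\|_F^2\le3\ell p^2,\quad\|E\|_F^2\le2\ell p^2,\quad\max_{a,b}G_{ab}\le\ell,\quad\operatorname{tr}[(GG^\top)^2]\le C_1p^3\ell^2.$$
Set $\ell=\lfloor p/(16C_1)\rfloor$ and work on this event. Hölder's inequality for singular values bounds the nuclear norm:
$$\|G\|_*\ge\frac{\|G\|_F^3}{(\operatorname{tr}[(GG^\top)^2])^{1/2}}\ge\sqrt{\ell p^3/C_1}\ge4\ell p.$$

*Step 2: a parameter that fits the noise.* Choose an orthogonal matrix $U$ with $\langle G,U\rangle=\|G\|_*$. The matrix
$$A=\frac12\begin{pmatrix}I&U\\U^\top&I\end{pmatrix}$$
is a projection of rank $p$. Let $Z$ be an orthonormal basis of its null space, and let $s=1/2$. Then $r(x)=x^\top Ax$, so $v_i=1+U_{ab}/2$ whenever $x_i=x_{ab}$.

For $|z|\le1/2$,
$$\log(1+z)+\frac{\varepsilon^2}{1+z}-\varepsilon^2\le-(\varepsilon^2-1)z+2\varepsilon^2z^2.$$
Use this together with $(Q+V)^{-1}\preceq V^{-1}$, $J\le p\log(1+2n)$ and $\|U\|_F^2=p$:
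$$\Delta\le J-\tfrac12\|G\|_*+\tfrac12\sum_{a,b}(\ell+G_{ab})U_{ab}^2\le p\log(1+2n)-\ell p.$$
Thus $\Delta(\hat\theta)\le-c_1p^2$ for a constant $c_1>0$.

*Step 3: the risk.* For every $\theta$, the vectors $e$ and $v$ are constant across repetitions. Drop the nonnegative terms in (7) and apply Cauchy–Schwarz:
$$\Delta\ge-\frac{C}{\sqrt\ell}\big(\|G\|_F\|v-\mathbf 1\|+\|E\|_F\|e\|\big)\ge-Cp\big(\|v-\mathbf 1\|+\|e\|\big).$$
At $\hat\theta$, therefore, $\|v-\mathbf 1\|^2+\|e\|^2\ge cp^2$. By (8), $\mathcal R(\hat\theta)\ge cp^2/n\asymp\sqrt{D/n}$.

*Step 4: the noise estimate.* Let $\Theta_\tau=\{\theta:\operatorname{tr}R\le\tau n\}$. On this set $\|r\|^2\le\tau n$, so (10) gives $\mathfrak c(\Theta_\tau)\le C\sqrt\tau\,p^2+o(p^2)$. Choose a small constant $\tau$. By Lemma 3 and Markov's inequality, with probability at least $0.9$ we have $\Delta>-c_1p^2$ throughout $\Theta_\tau$. In that case $\hat\theta\notin\Theta_\tau$.

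Lemma 3 for the whole of $\Theta$, together with $\Delta(\hat\theta)\le0$, gives $c\|v-\mathbf 1\|^2\le\Xi$ at $\hat\theta$. Here $\mathbb E\,\Xi=\mathcal O(p^2)=o(n)$. So, outside an event of vanishing probability, $n^{-1}\sum_iv_i\le1+\tau/2$. It follows that
$$\hat s=\frac1n\sum_iv_i-\frac1n\operatorname{tr}R\le1-\tau/2.$$
All these events hold together with probability at least $1/2$. $\square$

### B.2 Proof of Proposition 1

**Part (a).**

*Step 1: local expansion.* The dominating kernel has a spectral measure $S$ with density comparable to $(1+\|\omega\|^2)^{-\nu-d/2}$. Its feature map is $\psi(x)=e^{\mathrm i\omega\cdot x}$, viewed in $L^2(S;\mathbb C)$ with the real part of the inner product.

Partition $[0,1]^d$ into cubes of side $w$, where $1/w$ is an integer, and fix an integer $j_0>\nu$. On the cube with center $x_0$, write $\psi=l+h$, where
$$l(x)=\mathbb 1\{w\|\omega\|\le1\}\,e^{\mathrm i\omega\cdot x_0}\sum_{j<j_0}\frac{(\mathrm i\omega\cdot(x-x_0))^j}{j!}.$$
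Thus $l(x)=\sum_{|\gamma|<j_0}c_\gamma((x-x_0)/w)^\gamma$ with $\|c_\gamma\|\le C$. By Taylor's theorem,
$$\|h(x)\|^2\le C\int\min\{1,w\|\omega\|\}^{2j_0}\,dS\le Cw^{2\nu}.$$
All the $l(x)$ lie in a subspace of dimension at most $Cw^{-d}$, so $\sum_{j>Cw^{-d}}\lambda_j\le Cnw^{2\nu}$. Varying $w$ gives $\lambda_j\le Cnj^{-1-2\nu/d}$.

Now fix $1/w=\lceil n^{1/(2\nu+d)}\rceil$ and $N=w^{-d}$. Then $nw^{2\nu}\le N$, and summing the eigenvalue bound gives $D+\log\det(I+K)\le CN$.

*Step 2: approximation.* Extend $f$ to a function on $\mathbb R^d$ with bounded $C^\nu$ norm and fixed compact support. Its Littlewood–Paley piece at frequency $2^j$ is $\mathcal O(2^{-j\nu})$ in both $L^\infty$ and $L^2$. Let $f_w$ be the sum of the pieces with $2^j\le1/w$. Each $\mathcal H_{k_\vartheta}$ is the Sobolev space $H^{\nu+d/2}$, with uniformly equivalent norms. Hence
$$\|f-f_w\|_\infty\le Cw^\nu,\qquad\|f_w\|_{\mathcal H_{k_\vartheta}}^2\le C\sum_{1\le2^j\le1/w}2^{jd}\le CN.$$
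So $\Psi\le CN$.

*Step 3: the variance class.* Since $0\preceq R\preceq K$, there is an operator $0\preceq B\preceq I$ with $r_i=\langle\psi(x_i),B\psi(x_i)\rangle$. Write $l_i=l(x_i)$ and $h_i=h(x_i)$. Then $v-\mathbf 1=\pi+o$, where
$$\pi_i=s-1+\langle l_i,Bl_i\rangle,\qquad o_i=2\langle Bl_i,h_i\rangle+\langle h_i,Bh_i\rangle.$$
The vector $\pi$ lies in a fixed space of dimension at most $CN$, formed by evaluations of piecewise polynomials. Let $\Pi$ project onto this space. Since $\|o\|^2\le Cnw^{2\nu}\le CN$,
$$\langle g,\pi\rangle\le\|\Pi g\|\big(\|v-\mathbf 1\|+C\sqrt N\big),\qquad\mathbb E\|\Pi g\|^2\le CN.$$
Uniformly in $B$,
$$\langle g,o\rangle\le C\sum_{\text{cubes}}\sum_{|\gamma|<j_0}\Big\|\sum_{x_i\in\text{cube}}g_i\Big(\frac{x_i-x_0}{w}\Big)^\gamma h_i\Big\|+\sum_i|g_i|\,\|h_i\|^2.$$
By independence and Cauchy–Schwarz, the right side has expectation at most $C\sqrt{nN}\,w^\nu+Cnw^{2\nu}\le CN$. Hence $\mathfrak c(\Theta)\le CN$, and (9) proves the risk bound.

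*Step 4: integrated error.* For a design with sufficiently small fill distance $h$, the sampling inequality of Arcangéli et al. (2007) states that
$$\|F\|_{L^2([0,1]^d)}^2\le C\Big(h^d\sum_iF(x_i)^2+h^{2\nu+d}\|F\|_{H^{\nu+d/2}}^2\Big).$$
Apply it to $F=\mu-f_w$. By (9), $\mathbb E(\|e\|^2+\rho)\le CN$. With Step 2 and $h^d=\mathcal O(1/n)$, the expected integrated error is $\mathcal O(N/n)$.

**Part (b).** The kernel has a feature map indexed by multi-indices:
$$\psi_\gamma(x)=\sqrt\kappa\,e^{-\|x\|^2/(2b^2)}\frac{x^\gamma}{b^{|\gamma|}\sqrt{\gamma!}}.$$
There are $N_j=\binom{j+d}{d}$ indices with $|\gamma|\le j$. The multinomial theorem gives, for $j\ge1$ and $x\in[0,1]^d$,
$$\sum_{|\gamma|\ge j}\psi_\gamma(x)^2\le\frac{C^j}{j!},\qquad\text{and hence}\qquad\sum_{i>N_{j-1}}\lambda_i\le\frac{nC^j}{j!}.\tag{11}$$
Let $\bar j=\lceil3\log n/\log\log n\rceil$. Then $\bar j!=n^{3+o(1)}$ and $C^{\bar j}=n^{o(1)}$. So $D=\mathcal O(\bar j^{\,d})$ and $\Psi\le CD\log n+\|f\|^2_{\mathcal H_k}$. Apply Theorem 1. $\square$

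### B.3 Proof of Theorem 3

We keep the notation of the preceding proof. Since $\bar j^{\,d}=o((\log n)^d)$, Theorem 1 applies for large $n$. With Markov's inequality, it gives the upper bound. It remains to prove the lower bound.

**Step 1. A polynomial inequality.** Let $\pi$ be a polynomial of degree at most $\bar j$. By the Markov brothers' inequality, its partial derivatives on $[0,1]^d$ are at most $2\bar j^2\|\pi\|_\infty$. Thus $|\pi|\ge\|\pi\|_\infty/2$ on some cube of side $(\log n)^{-3}$. Lagrange interpolation on an equispaced grid bounds the coefficient vector of $\pi$ by $C^{\bar j}\|\pi\|_\infty$. The design condition therefore gives
$$\sum_i\pi(x_i)^2\ge n^{1-o(1)}\max\big\{\|\pi\|_\infty^2,\ \|\operatorname{coef}\pi\|^2\big\}.\tag{12}$$

The Gaussian factor in $\psi_\gamma$ is bounded above and below on $[0,1]^d$, and $\gamma!\le|\gamma|!$. Applying (12) to combinations of the features with $|\gamma|\le j$ yields
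$$\lambda_{N_j}\ge n^{1-o(1)}/j!\qquad\text{for }j\le\bar j.\tag{13}$$

Next, $r(x)=\|(I-P)\psi(x)\|^2$ for a projection $P$ determined by $Z$. Let $\tilde\psi$ be $\psi$ truncated to $|\gamma|\le\bar j$. By (11), $\|\psi(x)-\tilde\psi(x)\|^2\le n^{-2}$. Apply (12) to each coordinate of $(I-P)\tilde\psi$ and sum:
$$\sup_{[0,1]^d}r\le n^{-1+o(1)}(1+\operatorname{tr}R).\tag{14}$$

**Step 2. A small model with a good objective.** Fix $\tau\in(0,1/8)$. For $a=1,2$, let $j_a$ be the least integer with $j_a!\ge n^{1/2+a\tau}$. Then
$$j_a!=n^{1/2+a\tau+o(1)},\qquad j_a\sim(1/2+a\tau)\frac{\log n}{\log\log n}.$$
Put $m_1=N_{j_1-1}$ and $m_2=N_{j_2}$. Both are $\mathcal O(\bar j^{\,d})$, and $m_2-m_1\ge c_\tau\bar j^{\,d}$.

By volume sampling (Deshpande et al., 2006), some set $Z$ of $m_1$ inputs has $\operatorname{tr}R\le(m_1+1)\sum_{i>m_1}\lambda_i$. Call this parameter $\theta_1$. By (11), its trace is at most $n^{1/2-\tau+o(1)}$. By (14), $n(\sup r)^2\to0$.

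Write $f=\sum_la_lk(\cdot,z_l)$. Cauchy–Schwarz gives $|f-P_Zf|\le(\sum_l|a_l|)\sup r$ on the cube. So the vector with entries $o_i=(f-P_Zf)(x_i)$ has norm tending to zero.

The quadratic term of $L$ is the minimum of $\sum_i(y_i-h(x_i))^2/v_i+\|h\|^2_{\mathcal H_k}$ over $h$ in the range of $P_Z$. Take $h=P_Zf$, and set $\Gamma=\sum_{i\le m_1}\log(1+\lambda_i)$. Since $Q\preceq K$ has rank at most $m_1$, we have $J(\theta_1)\le\Gamma$. Therefore
$$\Delta(\theta_1)\le\Gamma+\|f\|_{\mathcal H_k}^2+\sum_i\Big(\log v_i+\frac{(\varepsilon_i+o_i)^2}{v_i}-\varepsilon_i^2\Big).$$
The last sum has mean and variance $\mathcal O(\|r\|^2+\|o\|^2)=o(1)$. Hence $\Delta(\hat\theta)\le\Gamma+\mathcal O(1)$ with probability tending to one.

**Step 3. Accurate models have a worse objective.** Suppose that $\theta$ has $\operatorname{tr}R\le n^{1/2-3\tau}$. By (13), $\lambda_{m_2}\ge n^{1/2-2\tau-o(1)}$. Since $Q=K-R$, Weyl's inequality gives $\lambda_i(Q)\ge\lambda_i/2$ for $i\le m_2$. Using $V\preceq(1+\kappa)I$,
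$$J(\theta)\ge\sum_{i\le m_2}\log(1+\lambda_i)-Cm_2\ge\Gamma+c_\tau'\,\bar j^{\,d}\log n.$$
With known noise, Lemmas 1 and 3 give $\Delta\ge J-\Xi$ uniformly, with $\mathbb E\,\Xi=\mathcal O(\bar j^{\,d})$. By Markov's inequality, with probability tending to one, every such $\theta$ has
$$\Delta(\theta)\ge\Gamma+\tfrac12c_\tau'\,\bar j^{\,d}\log n.$$
By Step 2, none of these parameters can be $\hat\theta$. Then (8) gives $\mathcal U(\hat\theta)\ge n^{-1/2-3\tau}$. Take $\tau\le\delta/3$. $\square$

### B.4 Proof of Corollary 1

Take $Z_0$ from Lemma 4, and let $\Theta'=\{\theta:Z\supseteq Z_0\}$. Enlarging $Z$ enlarges the range of $P_Z$ and so decreases $R$. Throughout $\Theta'$, therefore, $R\preceq I$ and $\|r\|^2\le\operatorname{tr}R\le D$. The bound on $\mathcal U$ follows from (8).

Moreover,
$$\sqrt n\,|s-1|\le\|v-\mathbf 1\|+\sqrt D.\tag{15}$$
Combining this with Lemma 1,
$$\langle g,v-\mathbf 1\rangle\le\frac{|\langle g,\mathbf 1\rangle|}{\sqrt n}\big(\|v-\mathbf 1\|+\sqrt D\big)+\alpha\sqrt D+\zeta.$$
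Hence $\mathfrak c(\Theta')\le C(1+D)$. The remaining claims follow from (9), (15) and $D\le\Psi/\log2$. $\square$
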